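\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Gs}{\mathcal{G}_s}
\newcommand{\E}{\mathcal{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\ii}{\hat{i}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{Learning Meshed Distribution Grids with Triangles:\\ Topology estimation, sample complexity \& limitations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Under linearized AC power flow and uncorrelated injections, nodal voltages are known to determine the topology of any grid that has no triangles. This article removes the restriction on cycles. We give an $O(N^3)$ algorithm whose only input is the voltage covariance matrix. It recovers \emph{every} connected grid, for \emph{all} line impedances, when the injection covariances lie outside an explicit set of measure zero. For \emph{all} injection covariances, it recovers every grid whose triangles avoid the substation and share no line with a cycle of length four or five. Both statements are cases of one theorem with a local hypothesis. We construct pairs of different grids with identical voltage distributions, so an exceptional set is unavoidable. A finite-sample version tolerates noise and injection correlation at levels independent of the grid size. For bounded degrees and parameters, $\Theta(\gamma^{-2}\log N)$ samples are necessary and sufficient, where $\gamma$ measures how much the injection statistics differ within triangles.
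\end{abstract}

\section{Introduction}
The operating topology of a distribution grid changes as switches are opened and closed, and few of its lines are monitored. This motivates estimating the topology from voltage measurements at the buses, with no knowledge of impedances or injections. The main difficulty is that the graphical model of the voltages joins two buses both when they share a line and when they share a neighbor. These two effects enter the inverse covariance matrix with opposite signs. On a line that belongs to a triangle both are present, and either can dominate. This paper shows how to separate them.

\subsection{Prior Work}
Bolognani et al.\ \cite{bolognani} used the signs of the inverse voltage covariance to learn radial grids with a uniform $r/x$ ratio. Deka, Talukdar, Chertkov and Salapaka \cite[Theorem 4]{deka} proved a sign rule for magnitudes and phases that is exact, for arbitrary parameters, on all triangle-free grids. That is the theorem we improve. For the DC model, their conference paper \cite{dekairep} gives inequalities on susceptances and injection variances under which a sufficiently strong line in a triangle keeps its negative sign. Triangle-freeness is retained, and described as necessary, in the extension to zero-injection buses \cite{underexcited}. Finite-sample bounds for radial grids appear in \cite{missing}, and \cite{tutorial} surveys the area.

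The guarantees we know for general graphs use more information. Rayas, Anguluri and Dasarathy \cite{rayas} recover a real Laplacian from potentials, assuming a known injection covariance and an incoherence condition. The methods of \cite{yuan,rin} need current measurements as well as voltages.

We borrow one tool from blind source separation. The strong uncorrelating transform \cite{delathauwer,eriksson} separates complex sources, up to order and scale, when their circularity coefficients are pairwise distinct. Our Lemma~\ref{lem:decomp} is a real form of that transform which allows repeated coefficients. We are not aware of an earlier use of it for grid topology. Our finite-sample algorithm also borrows, from Misra, Vuffray and Lokhov \cite{misra}, the idea of testing a candidate neighborhood against all its small enlargements.

\subsection{Contribution}
We keep the model and the data of \cite{deka}. The active and reactive injections at bus $k$ have a $2\times2$ covariance matrix, whose shape is described by a circularity coefficient $\rho_k\in[0,1)$. We show that the statistic of \cite{deka} splits into one computable term for each value taken by these coefficients, and that every term obeys its own sign rule. This finds a line whenever the coefficient of one endpoint is not shared by a common neighbor of the endpoints. A second stage completes isolated triangles, whatever their coefficients. The main result, Theorem~\ref{thm:main}, combines the two stages. Its consequences compare with \cite{deka} as follows.
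\begin{center}
\begin{tabular}{llll}
\hline
 & Grids & Impedances & Injection covariances\\
\hline
\cite[Theorem 4]{deka} & no triangles & all & all\\
Corollary~\ref{cor:main}, part 1 & all & all & almost all\\
Corollary~\ref{cor:main}, part 2 & only isolated triangles & all & all\\
\hline
\end{tabular}
\end{center}
No method can achieve ``all'' in the three columns at once (Theorem~\ref{thm:limits}). We also recover the lines at the substation and, when adjacent coefficients differ, all admittances up to scale (Theorem~\ref{thm:adm}). Theorems~\ref{thm:upper} and~\ref{thm:lower} give matching bounds on the number of samples.

Section~\ref{sec:model} sets up the model and Section~\ref{sec:decomp} decomposes the inverse covariance. Sections~\ref{sec:sign} and~\ref{sec:complete} present the two stages. Section~\ref{sec:limits} treats limitations, Section~\ref{sec:noise} treats imperfect data, and Section~\ref{sec:concl} concludes. The longer proofs are in the Appendix.

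\section{Grid and Power Flow Model}\label{sec:model}
The grid is a connected simple graph $\G=(\mathcal V,\E)$ on the buses $\mathcal V=\{0,1,\dots,N\}$. Bus $0$ is the substation and serves as reference. A line $(ij)$ with resistance $r_{ij}\ge0$ and reactance $x_{ij}\ge0$, not both zero, has weight
$y_{ij}=g_{ij}+\ii\beta_{ij}=1/(r_{ij}-\ii x_{ij})$, where $\ii^2=-1$. This is the conjugate of the usual admittance, and we call it the admittance for short. All $y_{ij}$ lie in the closed first quadrant, so
\begin{equation}\label{eq:quadrant}
\re(\overline{y_{ij}}\,y_{kl})\ge0\quad\text{for any two lines }(ij),(kl).
\end{equation}
Let $L$ be the weighted Laplacian: $L_{ij}=-y_{ij}$ on lines, $L_{ij}=0$ for other $i\neq j$, and all row sums vanish. Deleting row and column $0$ gives $Y=H_g+\ii H_\beta$ with $H_g,H_\beta$ real and symmetric.

\textbf{Linear Coupled Power Flow model} \cite{deka}\textbf{:} Let $v,\theta,p,q\in\mathbb R^N$ be the fluctuations of the voltage magnitudes, phases, and active and reactive injections at the non-reference buses. With $u=v-\ii\theta$ and $s=p+\ii q$, the model is
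\begin{equation}\label{eq:pf}
s=Yu,\qquad\text{equivalently}\qquad
\begin{bmatrix}p\\q\end{bmatrix}=H\begin{bmatrix}v\\\theta\end{bmatrix},\quad
H=\begin{bmatrix}H_g&H_\beta\\H_\beta&-H_g\end{bmatrix}.
\end{equation}
The matrix $H_g+H_\beta$ is a reduced Laplacian of a connected graph with positive weights, hence positive definite. So $x^*Yx\ne0$ for $x\neq0$, and $Y$ and $H$ are invertible.

\textbf{Assumption 1:} The pairs $(p_k,q_k)$, $1\le k\le N$, are independent zero-mean Gaussian vectors with unknown positive definite covariances $S_k$.

The recovery results of Sections~\ref{sec:decomp}--\ref{sec:complete} use only second moments. Write $S$ for the covariance of $(p,q)$, so that the covariance of $(v,\theta)$ is $\Sigma=H^{-1}SH^{-1}$. Write the eigenvalues of $S_k$ as $\sigma_k(1\pm\rho_k)$, that is,
\[
\sigma_k=\tfrac12\tr S_k,\qquad \rho_k=\sqrt{1-\det S_k/\sigma_k^2}\in[0,1).
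\]
We call the circularity coefficient $\rho_k$ simply the \emph{coefficient} of bus $k$. It is close to $1$ for a load with nearly constant power factor. It is $0$ when $p_k$ and $q_k$ are uncorrelated and have equal variance. The substation has no coefficient.

\section{Spectral Decomposition of the Voltage Graphical Model}\label{sec:decomp}
For $k\neq0$ and $i,j\in\mathcal V$, put $c_k(i,j)=\re(\overline{L_{ki}}L_{kj})$. The following lemma records the sign computation of \cite{deka} term by term.

\begin{lemma}\label{lem:sign}
Let $i\ne j$ and $k\neq0$.
\begin{enumerate}
\item If $k\notin\{i,j\}$, then $c_k(i,j)\ge0$, and $\overline{L_{ki}}L_{kj}=0$ unless $k$ is a common neighbor of $i$ and $j$.
\item If $k\in\{i,j\}$, then $c_k(i,j)\le-|y_{ij}|^2$ when $(ij)\in\E$, and $\overline{L_{ki}}L_{kj}=0$ otherwise.
\end{enumerate}
\end{lemma}
\begin{proof}
The vanishing statements follow from the sparsity of $L$. For a common neighbor $k$ we have $c_k(i,j)=\re(\overline{y_{ki}}y_{kj})$. For a line $(ij)$ we have $c_i(i,j)=-\sum_{m:(im)\in\E}\re(\overline{y_{im}}y_{ij})$, and likewise for $c_j$. Now apply \eqref{eq:quadrant}.
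\end{proof}

We next extract partial sums of these terms from $\Sigma$. For a $2N\times2N$ matrix $X$, define
\[
X^{\pm}=\tfrac12\big(X\pm\Omega X\Omega^T\big),\qquad \Omega=\begin{bmatrix}0&-I\\I&0\end{bmatrix}.
\]
Let $f_j$ be the $j$th unit vector of $\mathbb R^N$ for $j\geq1$, and let $f_0=-\mathbf 1$. As the rows of $L$ sum to zero, $(Yf_j)_k=L_{kj}$ for every $j\in\mathcal V$. Denote the four $N\times N$ blocks of $X$ by $X_{vv},X_{v\theta},X_{\theta v},X_{\theta\theta}$, and set
\[
X\langle i,j\rangle=f_i^T(X_{vv}+\ii X_{v\theta})f_j,\qquad i,j\in\mathcal V.
\]
Since $\Sigma^+$ is positive definite, the symmetric eigenproblem
\begin{equation}\label{eq:pencil}
\Sigma^-x=\mu\,\Sigma^+x
\end{equation}
has real eigenvalues $\mu_a$ and a basis of real eigenvectors $x_a$ with $x_a^T\Sigma^+x_b=\delta_{ab}$. For $\rho\ge0$, define
\begin{equation}\label{eq:Adef}
J^\rho=\sum_{a:\,|\mu_a|=\rho}x_ax_a^T,\qquad A^\rho(i,j)=J^\rho\langle i,j\rangle,\qquad A=\sum_\rho A^\rho .
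\end{equation}
These matrices do not depend on the choice of basis, and $A(i,j)=(\Sigma^+)^{-1}\langle i,j\rangle$.

\begin{lemma}\label{lem:decomp}
We have $\Sigma^\pm=H^{-1}S^\pm H^{-1}$. The eigenvalues of \eqref{eq:pencil} are $\pm\rho_1,\dots,\pm\rho_N$, and
\begin{equation}\label{eq:A}
A^\rho(i,j)=\sum_{k\ne0:\ \rho_k=\rho}\frac{\overline{L_{ki}}\,L_{kj}}{\sigma_k}\qquad\text{for all }i,j\in\mathcal V .
\end{equation}
\end{lemma}
\begin{proof}
Direct multiplication gives $H\Omega=-\Omega H$, which proves the first claim. The matrices $S^\pm$ are block diagonal over the buses. At bus $k$, the block of $S^+$ is $\sigma_kI$, and the block of $S^-$ is $S_k-\sigma_kI$, with eigenvalues $\pm\sigma_k\rho_k$. Let $\xi$ be either member of an orthonormal eigenbasis of $S_k$, padded with zeros at the other buses. Then $x=H\xi/\sqrt{\sigma_k}$ solves \eqref{eq:pencil} with $\mu=\pm\rho_k$, and these $2N$ vectors are $\Sigma^+$-orthonormal. Hence $J^\rho=H\diag(D,D)H$, where $D$ is diagonal with $D_{kk}=1/\sigma_k$ if $\rho_k=\rho$ and $D_{kk}=0$ otherwise. Therefore
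\[
J^\rho_{vv}+\ii J^\rho_{v\theta}=H_gDH_g+H_\beta DH_\beta+\ii(H_gDH_\beta-H_\beta DH_g)=\overline YDY,
\]
which gives \eqref{eq:A}.
\end{proof}

\section{Topology Estimation using Spectral Sign Rules}\label{sec:sign}
Define the \emph{sign graph} $\Gs$ on $\mathcal V$ by joining $i\ne j$ whenever $\re A^\rho(i,j)<0$ for some $\rho$. In our notation, the statistic of \cite{deka} is the weighted sum $\sum_\rho\frac{2}{1-\rho^2}\re A^\rho(i,j)$. Thus $\Gs$ contains every line found by that rule. Two definitions describe what else it contains.

\textbf{Resolved line:} A line $(ij)$ is \emph{resolved at} $i$ if $i\ne0$ and $\rho_k\ne\rho_i$ for every non-reference common neighbor $k$ of $i$ and $j$. It is \emph{resolved} if this holds at one of its endpoints. In particular, a line that lies on no triangle is always resolved.

\textbf{Isolated triangle:} A triangle is \emph{isolated} if it does not contain bus $0$ and none of its lines lies on a cycle of length $4$ or $5$. Isolated triangles may share buses and may lie along longer cycles. They have the following property:
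\begin{equation}\label{eq:F}
\text{in an isolated triangle $abc$, the only path of length $2$, $3$ or $4$ in $\G$ from $a$ to $b$ is $a-c-b$.}
\end{equation}
Indeed, a path of length $3$ or $4$ closes a forbidden cycle with $(ab)$, and another path $a-x-b$ closes the cycle $a-x-b-c-a$.

\begin{theorem}\label{thm:sign}
For every grid and all injection covariances:
\begin{enumerate}
\item every edge of $\Gs$ is a line of $\G$;
\item every resolved line belongs to $\Gs$;
\item at least two lines of every isolated triangle belong to $\Gs$.
\end{enumerate}
\end{theorem}
\begin{proof}
By \eqref{eq:A}, $\re A^\rho(i,j)=\sum_{k:\rho_k=\rho}c_k(i,j)/\sigma_k$. We apply Lemma~\ref{lem:sign} to this sum.

1. If $(ij)\notin\E$, every term is non-negative.

2. If $(ij)$ is resolved at $i$, take $\rho=\rho_i$. The sum contains the negative term $k=i$, and it contains no common neighbor, hence no positive term.

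3. Let $ijk$ be an isolated triangle. By \eqref{eq:F}, $c_l(i,j)=c_l(i,k)=0$ for $l\notin\{i,j,k\}$. For $l=j$,
\[
c_j(i,j)+c_j(i,k)=\re\big(\overline{L_{ji}}(L_{jj}+L_{jk})\big)=-\sum_{m\ne k:\,(jm)\in\E}\re(\overline{y_{ij}}y_{jm})\le0,
\]
and the case $l=k$ is symmetric. So for any positive weights $\omega_l$,
\begin{equation}\label{eq:two}
\sum_{l\neq0}\omega_l\big(c_l(i,j)+c_l(i,k)\big)\le-\omega_i\big(|y_{ij}|^2+|y_{ik}|^2\big).
\end{equation}
Taking $\omega_l=1/\sigma_l$ gives $\re A(i,j)+\re A(i,k)<0$, so $(ij)$ or $(ik)$ is in $\Gs$. This holds for any two lines of the triangle, so at most one is absent.
\end{proof}

When neighboring coefficients differ, the same matrices give the line parameters. A \emph{feeder} is a connected component of $\G-0$ together with its lines to the substation.

\begin{theorem}\label{thm:adm}
Suppose $\rho_i\ne\rho_j$ for every line $(ij)$ between non-reference buses. Then $\Gs=\G$, and the admittances can be computed from $\Sigma$ up to one complex factor per feeder.
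\end{theorem}
\begin{proof}
Every line is resolved at each of its non-reference endpoints, so $\Gs=\G$. By Lemma~\ref{lem:sign}, for a line $(ij)$ the set $\{\rho:\re A^\rho(i,j)<0\}$ consists exactly of the coefficients of its non-reference endpoints. Following a spanning tree from bus $0$ therefore reveals $\rho_k$ for each $k$. No neighbor of $k$ has coefficient $\rho_k$, so \eqref{eq:A} gives $A^{\rho_k}(k,j)=\overline{L_{kk}}L_{kj}/\sigma_k$ for all $j$. This is row $k$ of $L$ times a non-zero factor. The symmetry $L_{kj}=L_{jk}$ fixes the ratio of these factors across every line of $\G-0$.
\end{proof}

The remaining factor cannot be found from voltages: multiplying the admittances and injections of a feeder by a common number leaves $u$ unchanged.

\section{Topology Estimation with Triangle Completion}\label{sec:complete}
By Theorem~\ref{thm:sign}, a line of an isolated triangle that is absent from $\Gs$ joins the ends of a two-edge path of $\Gs$. We now decide which such paths to close. Like the neighborhood search of \cite{deka}, the tests use the non-zero entries between two-hop neighbors.

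Call a pair $\{a,b\}\subset\mathcal V$ \emph{flagged} if its distance in $\Gs$ is at least $3$ and $A(a,b)\ne0$. A \emph{candidate} is a pair $\{i,j\}$ that is not adjacent in $\Gs$ and has exactly one common neighbor $k$ in $\Gs$, with $i,j,k\neq0$. We call $k$ its \emph{apex}. Let $\M_i$ and $\M_j$ be the sets of neighbors of $i$ and $j$ in $\Gs$ other than $k$. The \emph{size} of the candidate is $|\M_i|+|\M_j|$. It \emph{passes} if all of the following hold:
\begin{itemize}
\item[(T1)] $\{m,j\}$ is flagged for every $m\in\M_i$, and $\{i,m'\}$ is flagged for every $m'\in\M_j$;
\item[(T2)] if $\M_i=\{m\}$ and $\M_j=\{m'\}$, then $A(m,m')=0$;
\item[(T3)] if the size is $0$, then $\mathbb E\big[(u_i-u_k)\overline{(u_j-u_k)}\big]\ne0$.
\end{itemize}
All three tests are computed from $\Sigma$.

\begin{algorithm}[h]
\caption{Topology Learning: Spectral Signs and Triangle Completion}\label{alg:exact}
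\textbf{Input:} Voltage covariance matrix $\Sigma$\\
\textbf{Output:} Grid $\G$, including the lines at the substation
\begin{algorithmic}[1]
\State Solve \eqref{eq:pencil} and form the matrices \eqref{eq:Adef} and the sign graph $\Gs$. All edges start unmarked.
\ForAll{candidates $\{i,j\}$, with apex $k$, in order of non-increasing size}
\If{$\{i,j\}$ passes and neither $(ik)$ nor $(jk)$ is marked}
\State Accept $(ij)$, and mark $(ik)$ and $(jk)$.
\EndIf
\EndFor
\State Return $\Gs$ together with the accepted pairs.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Main theorem]\label{thm:main}
Suppose that every line of $\G$ is resolved or lies on an isolated triangle. Then, for all line admittances, Algorithm~\ref{alg:exact} returns $\G$.
\end{theorem}

The proof is in Appendix~\ref{app:main}. Triangle-free grids satisfy the hypothesis automatically, so the theorem contains the recovery guarantee of \cite[Theorem 4]{deka}. It extends that guarantee in two directions.

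\begin{corollary}\label{cor:main}
Algorithm~\ref{alg:exact} returns $\G$, for all line admittances, in each of the following cases.
\begin{enumerate}
\item $\G$ is any connected graph and $\rho_1,\dots,\rho_N$ are distinct. The excluded covariances form a set of measure zero that does not depend on the grid. The admittances are also recovered, as in Theorem~\ref{thm:adm}.
\item Every triangle of $\G$ is isolated, and the injection covariances are arbitrary.
\end{enumerate}
\end{corollary}
\begin{proof}
In case 1 every line is resolved, and $\rho_i=\rho_j$ holds only on the zero set of the non-zero polynomial $\det S_i\,(\tr S_j)^2-\det S_j\,(\tr S_i)^2$. In case 2 every line lies on an isolated triangle or on no triangle.
\end{proof}

By Lemma~\ref{lem:decomp}, the hypothesis of case 1 can be checked from $\Sigma$. For an instance of case 2, take $y_{01}=y_{12}=y_{13}=y$, $y_{23}=y/10$ and all $S_k=I$. Then $\re A(2,3)=0.78|y|^2>0$, so the rule of \cite{deka} misses the line $(23)$, while Algorithm~\ref{alg:exact} finds it.

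\textbf{Computational Complexity:} We count arithmetic operations, with the usual $O(N^3)$ charge for a symmetric eigendecomposition. Forming \eqref{eq:Adef} costs $O(N^2)$ per eigenvector. The flagged pairs and candidates are listed in $O(N^3)$ operations, and each of the $O(N^2)$ candidates is tested in $O(N)$. The total is $O(N^3)$, the same order as inverting $\Sigma$.

\section{Limitations of Voltage-Only Estimation}\label{sec:limits}
By definition, a grid has an unresolved line if and only if it contains one of three patterns:
\begin{itemize}
\item[(P1)] a triangle $0ik$ with $\rho_i=\rho_k$;
\item[(P2)] a triangle $ijk$ of non-reference buses with $\rho_i=\rho_j=\rho_k$;
\item[(P3)] two triangles $ijk$ and $ijl$ of non-reference buses with $\rho_k=\rho_i\ne\rho_j=\rho_l$.
\end{itemize}
Each pattern alone can defeat every estimator.

\begin{theorem}\label{thm:limits}
For each of (P1)--(P3), there are two grids satisfying Assumption 1 that have different topologies and the same voltage distribution, and in which the other two patterns do not occur. All their lines have positive resistance and reactance. For (P2) and (P3), the substation has a single line.
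\end{theorem}

Appendix~\ref{app:limits} gives the grids explicitly. Consequently no pattern can be dropped from the list in a guarantee for arbitrary graphs. The example for (P1) is a single triangle, which explains why isolated triangles must avoid the substation. We do not claim that every grid outside the scope of Theorem~\ref{thm:main} is ambiguous.

\section{Effect of Finite Samples, Noise and Injection Correlation}\label{sec:noise}
Algorithm~\ref{alg:exact} groups equal eigenvalues, which is unstable under estimation error. Moreover, among $N$ coefficients some two are within $O(1/N)$ of each other. We therefore replace the grouping by a smooth filter, for which only the gaps inside triangles matter.

For $0<\gamma\le1$, call a line \emph{$\gamma$-resolved} if it has an endpoint $i\ne0$ with $|\rho_k-\rho_i|\ge\gamma$ for all non-reference common neighbors $k$ of its endpoints. Let $\mathcal C(N,\Delta,\kappa,\gamma)$ be the class of models in which all degrees are at most $\Delta$, all $|y_{ij}|$ and $\sigma_k$ lie in $[1,\kappa]$, and every line is $\gamma$-resolved or lies on an isolated triangle. The lower bound $1$ is a choice of units. If all triangles are isolated, one may take $\gamma=1$. Set
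\begin{equation}\label{eq:const}
\eta=\frac{\gamma}{6\sqrt{\Delta\kappa^3}},\qquad \tau=\frac1{8\kappa},\qquad \epsilon=\frac{\eta}{200\Delta^2\kappa^3},\qquad \mathcal T=\{0,\eta,2\eta,\dots\}\cap[0,1].
\end{equation}

Let $\hat\Sigma$ be the empirical second-moment matrix of $n$ independent measurements. For a set $U$ of non-reference buses, the subscript $U$ denotes restriction to the magnitudes and phases in $U$. Inverses of restricted matrices are padded with zeros to size $2N\times2N$. For $i\ne0$ and $j\in\mathcal V$, define
\begin{align*}
\hat J_U(z)&=(\hat\Sigma_U^--z\hat\Sigma_U^+)^{-1},\qquad \hat A_U(i,j)=(\hat\Sigma^+_U)^{-1}\langle i,j\rangle,\\
\hat T_U(i,j;t)&=\eta\,\im\Big(f_i^T\big[\hat J_U(t+\ii\eta)_{vv}+\hat J_U(t+\ii\eta)_{\theta\theta}\big]f_j\Big).
\end{align*}
Fix an integer $d$. A statement about $U$ is \emph{confirmed} if there is a set $U_0$ with $|U_0|\le d$ such that the statement holds for all $U\supseteq U_0$ with $|U|\le2d$. For $d=N$ this simply means that it holds for $U=\{1,\dots,N\}$.

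\begin{algorithm}[h]
\caption{Topology Learning from Samples}\label{alg:sample}
\textbf{Input:} $\hat\Sigma$, bounds $\Delta,\kappa,\gamma$, and $d\in\{N,\Delta^2+1\}$\\
\textbf{Output:} Grid $\G$
\begin{algorithmic}[1]
\State For all $i\ne0$ and $j\ne i$, put $(ij)$ in $\Gs$ if ``$\min_{t\in\mathcal T}\hat T_U(i,j;t)<-\tau$'' is confirmed.
\State For all $a>b$, treat $A(a,b)$ and $A(b,a)$ as non-zero exactly when ``$|\hat A_U(a,b)|>\tau$'' is confirmed.
\State In (T3), treat the expectation as non-zero exactly when the empirical correlation coefficient of $u_i-u_k$ and $u_j-u_k$ exceeds $1/(5\kappa^3)$ in modulus.
\State Run the loop of Algorithm~\ref{alg:exact}, and return $\Gs$ together with the accepted pairs.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Consider a model in $\mathcal C(N,\Delta,\kappa,\gamma)$ with $N\geq2$. Let the actual injections be zero-mean Gaussian with covariance $S+\Xi$. Let the voltages be measured with additive zero-mean Gaussian noise of covariance $\Sigma_{\rm noise}$, independent of the injections. Suppose that, in spectral norm,
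\begin{equation}\label{eq:noise}
\|\Xi\|+4\Delta^2\kappa^2\|\Sigma_{\rm noise}\|\le\epsilon/2 .
\end{equation}
There is an absolute constant $C$ such that Algorithm~\ref{alg:sample} returns $\G$ with probability at least $1-\delta$ in either of the following cases:
\begin{enumerate}
\item $d=N$ and $n\ge C\Delta^5\kappa^9\gamma^{-2}\,\big(N+\log(1/\delta)\big)$;
\item $d=\Delta^2+1$ and $n\ge C\Delta^5\kappa^9\gamma^{-2}\,\big(\Delta^2\log N+\log(1/\delta)\big)$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:upper}. No incoherence condition is needed, and the bounds do not involve the condition number of $\Sigma$, which grows with the length of a feeder. We have not optimized the powers of $\Delta$ and $\kappa$. The dependence on $\gamma$ and $N$ in case 2 is optimal.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let $N\ge20$, $\Delta\ge6$, $\kappa\ge62$ and $\gamma\le1/10$. Any estimator that finds $\G$ with probability at least $2/3$ for every model in $\mathcal C(N,\Delta,\kappa,\gamma)$ needs $n\ge c\,\gamma^{-2}\log N$ samples, even when $\Xi=\Sigma_{\rm noise}=0$.
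\end{theorem}

The proof is in Appendix~\ref{app:lower}.

\textbf{Computational Complexity:} Given $\hat\Sigma$, Algorithm~\ref{alg:sample} takes $O(N^3/\eta)$ operations for $d=N$. For $d=\Delta^2+1$ it takes $N^{O(\Delta^2)}/\eta$ operations, which is polynomial for bounded degree.

\section{Conclusion}\label{sec:concl}
The voltage covariance of a meshed grid determines more than its inverse reveals through signs. After a split by circularity coefficients, it yields the topology of every connected grid for almost all injection statistics. With a completion step, it yields the topology of every grid with isolated triangles for all injection statistics. Some remaining cases are ambiguous, and the number of samples needed grows as $\gamma^{-2}$ near them.

Our guarantees, like those of \cite{deka}, concern the linearized single-phase model with all buses observed. We have not tested the algorithms on non-linear or field data. Three-phase grids, unobserved buses, and a full classification of the ambiguous cases remain open.

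\appendix
\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
Call a line of $\G$ \emph{missing} if it is not in $\Gs$. By Theorem~\ref{thm:sign}, $\Gs\subseteq\G$, and every missing line lies on an isolated triangle whose other two lines are in $\Gs$. So $\Gs$ is connected. By \eqref{eq:F}, every missing line is a candidate, and its apex is the third bus of its triangle. We must show that exactly these candidates are accepted.

\emph{Step 0: facts about the tests.} The rest of the proof uses only the conclusions of Theorem~\ref{thm:sign} and the following four facts.
\begin{itemize}
\item[(a)] $A(a,b)=0$ if $a,b$ are at distance at least $3$ in $\G$.
\item[(b)] $A(a,b)\ne0$ if $a,b$ are not adjacent in $\G$ and have exactly one common neighbor $x$, with $x\ne0$.
\item[(c)] The expectation in (T3) is zero if $i,j$ lie in different components of $\G-k$, neither containing bus $0$.
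\item[(d)] It is non-zero if $\{i,j\}$ is a component of $\G-k$.
\end{itemize}
Facts (a) and (b) follow from \eqref{eq:A}, which in case (b) gives $A(a,b)=\overline{y_{xa}}y_{xb}/\sigma_x$. For the others, let $Q$ be a component of $\G-k$ that does not contain $0$. Then $s_Q=L_{QQ}(u_Q-u_k\mathbf 1)$. The matrix $L_{QQ}$ is invertible, being the reduced Laplacian of the connected graph on $Q\cup\{k\}$. So $u_Q-u_k\mathbf 1$ is a linear function of $s_Q$, which proves (c). If $Q=\{i,j\}$, the Hermitian covariance of $u_Q-u_k\mathbf 1$ is $2B^{-1}$, where
\begin{equation}\label{eq:B}
B=\overline{L_{QQ}}\,\diag(\sigma_i,\sigma_j)^{-1}L_{QQ},\qquad
\re B_{12}=\frac{c_i(i,j)}{\sigma_i}+\frac{c_j(i,j)}{\sigma_j}<0 .
\end{equation}
Thus $B^{-1}$ is not diagonal, which proves (d).

We also need one consequence of \eqref{eq:F} and (b).
\begin{itemize}
\item[(e)] Let $abc$ be an isolated triangle and let $m\notin\{b,c\}$ be a neighbor of $a$ in $\G$. Then $m,b$ are not adjacent, $a$ is their only common neighbor, and $A(m,b)\ne0$.
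\end{itemize}
Indeed, \eqref{eq:F} excludes the paths $a-m-b$ and $a-m-x-b$.

\emph{Step 1: every missing line passes.} Let $(ij)$ be missing, with apex $k$. For $m\in\M_i$, fact (e) shows that $A(m,j)\neq0$ and that $m-i-j$ is the only path of length at most $2$ from $m$ to $j$ in $\G$. This path is not in $\Gs$, so $\{m,j\}$ is flagged. By symmetry (T1) holds.

Let $m\in\M_i$ and $m'\in\M_j$. They are distinct. By (e), $m$ is not adjacent to $j$ and $m'$ is not adjacent to $i$, so a path of length at most $2$ from $m$ to $m'$ would avoid $i$ and $j$. It would extend to a path of length $3$ or $4$ from $i$ to $j$, contradicting \eqref{eq:F}. So (a) gives (T2).

If the size is $0$, then $k$ is the only neighbor of $i$ in $\Gs$, so every missing line at $i$ has apex $k$. By \eqref{eq:F}, $(ik)$ lies on only one triangle, so $(ij)$ is the only missing line at $i$. The same holds at $j$. Hence $\{i,j\}$ is a component of $\G-k$, and (d) gives (T3).

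\emph{Step 2: a false candidate that passes has size at most $1$.} Let $\{i,j\}$ pass, with apex $k$ and $(ij)\notin\E$. Suppose $m\in\M_i$. The pair $\{m,j\}$ is flagged, so by (a) its distance in $\G$ is at most $2$. It is not a line, because the ends of any line are within distance $2$ in $\Gs$. So $\G$ has a path $m-x-j$, and this path contains a missing line. We have $x\ne i$ because $(ij)\notin\E$. If $x\ne k$, then $m-x-j-k-i-m$ is a $5$-cycle through a missing line, which is impossible. So $x=k$, and since $(kj)\in\Gs$,
\begin{equation}\label{eq:false}
(mk)\text{ is missing, with apex }i .
\end{equation}
By \eqref{eq:F}, $(ik)$ lies on no other triangle, so $\M_i=\{m\}$. The same argument applies to $\M_j$.

If $\M_i=\{m\}$ and $\M_j=\{m'\}$, then $m'$ is a neighbor of $k$ in $\G$ outside the isolated triangle $kmi$. Fact (e) gives $A(m,m')\ne0$, contradicting (T2). So the size is at most $1$.

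\emph{Step 3: induction along the loop.} Assume that all earlier decisions were correct, and consider the candidate $\{i,j\}$ with apex $k$. If it is a missing line, it passes by Step 1. The lines $(ik)$ and $(jk)$ lie on no other triangle, so they are unmarked, and $(ij)$ is accepted.

Now suppose that $(ij)\notin\E$ is accepted. By Step 2 its size is $1$ or $0$.

For size $1$, say $\M_i=\{m\}$ and $\M_j=\emptyset$. By \eqref{eq:false}, $(mk)$ is missing. Its size is at least $1$, since $j$ is a neighbor of $k$. If its size were exactly $1$, the path $m-i-k-j$ would be an entire component of $\Gs$ without bus $0$, contradicting connectivity. So $(mk)$ has size at least $2$ and was accepted earlier. Then $(ik)$ is marked, a contradiction.

For size $0$, any missing line $(ii')$ at $i$ has apex $k$. Its size is $0$, since otherwise it was accepted earlier and $(ik)$ would be marked. By Step 1, $\{i,i'\}$ is then a component of $\G-k$. If there is no missing line at $i$, then $\{i\}$ is a component of $\G-k$. In both cases the component of $i$ contains neither $0$ nor $j$. Likewise, the component of $j$ does not contain $0$. By (c), test (T3) fails, a contradiction. \hfill$\square$

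\subsection{Proof of Theorem~\ref{thm:limits}}\label{app:limits}
Suppose two grids have $Y'=KY$, and both $s$ and $s'=Ks$ satisfy Assumption 1. Then $Y'^{-1}s'=Y^{-1}s$, so the voltages have the same distribution. Below, the covariance of a complex variable means that of its real and imaginary parts. Multiplication by a non-zero complex number is a rotation and a scaling, so it preserves the coefficient. Let $\Theta$ be any positive definite $2\times2$ matrix.

\emph{Pattern (P1).} Let $y=1+\ii$. Compare the path with $y_{01}=y_{12}=y$ and the triangle with $y'_{01}=y'_{02}=y$, $y'_{12}=2y$. Then
\[
Y=y\begin{bmatrix}2&-1\\-1&1\end{bmatrix},\qquad
Y'=y\begin{bmatrix}3&-2\\-2&3\end{bmatrix}=\begin{bmatrix}1&-1\\1&4\end{bmatrix}Y .
\]
Take $S_1=4\Theta$ and $S_2=\Theta$. The variables $s_1'=s_1-s_2$ and $s_2'=s_1+4s_2$ have cross-covariance $4\Theta-4\Theta=0$. They are therefore independent, with covariances $5\Theta$ and $20\Theta$.

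\emph{Patterns (P2) and (P3).} Take the buses $0,h,1,2,3,4$. In both grids the only line at the substation is $(0h)$, with admittance $1+\ii$. The other admittances are
\[
\begin{array}{c|cccccc}
&(h1),(h3)&(h2),(h4)&(12),(34)&(14),(23)&(24)&(13)\\\hline
\G&27+6\ii&48+39\ii&15+30\ii&27+6\ii&21+33\ii&\text{absent}\\
\G'&27+6\ii&48+39\ii&32+3\ii&26+2\ii&22+37\ii&1+4\ii
\end{array}
\]
Row $h$ of the Laplacian is the same in both grids. In the columns $(h,1,2,3,4)$, rows $1$ and $2$ of $L$ are
\begin{align*}
L_1&=(-27-6\ii,\ 69+42\ii,\ -15-30\ii,\ 0,\ -27-6\ii),\\
L_2&=(-48-39\ii,\ -15-30\ii,\ 111+108\ii,\ -27-6\ii,\ -21-33\ii).
\end{align*}
A direct calculation gives
\[
w:=\tfrac1{15}\big(-5\ii L_1+(1+2\ii)L_2\big)=(0,\ 17-27\ii,\ -17+27\ii,\ -1-4\ii,\ 1+4\ii),
\]
and the table shows that $L_1'=L_1+w$ and $L_2'=L_2-w$. Both grids are invariant under the simultaneous exchange $1\leftrightarrow3$, $2\leftrightarrow4$. Hence $Y'=KY$, where $K$ fixes coordinate $h$ and acts on each of the pairs $(1,2)$ and $(3,4)$ by
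\[
K_0=\begin{bmatrix}(3-\ii)/3&(1+2\ii)/15\\ \ii/3&(14-2\ii)/15\end{bmatrix}.
\]
Let $\zeta_1,\zeta_2$ be independent zero-mean Gaussian variables with covariances $20\Theta$ and $\Theta$. Put $s_1=\frac{3}{3-\ii}\zeta_1$ and $s_2=\frac{15}{1+2\ii}\zeta_2$. Applying $K_0$ gives
\[
s_1'=\zeta_1+\zeta_2,\qquad s_2'=\frac{-1+3\ii}{10}\,(\zeta_1-20\zeta_2).
\]
These are independent, because $\zeta_1+\zeta_2$ and $\zeta_1-20\zeta_2$ have cross-covariance $20\Theta-20\Theta=0$. All of $s_1,s_2,s_1',s_2'$ have the coefficient of $\Theta$.

Construct $s_3,s_4$ independently in the same way from a matrix $\Theta'$. Give $h$ an independent injection whose coefficient differs from those of $\Theta$ and $\Theta'$. If $\Theta$ and $\Theta'$ have equal coefficients, only (P2) occurs. If they have different coefficients, only (P3) occurs. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}
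The sets $U$ in this proof are the full set when $d=N$, and all sets of at most $2d$ buses otherwise.

\emph{Step 1: relative error of $\hat\Sigma$.} We claim that, with probability at least $1-\delta$,
\begin{equation}\label{eq:event}
-\epsilon\Sigma_U^+\preceq\hat\Sigma_U-\Sigma_U\preceq\epsilon\Sigma_U^+\qquad\text{for all these }U .
\end{equation}
The measurements have covariance $\tilde\Sigma=\Sigma+H^{-1}(\Xi+H\Sigma_{\rm noise}H)H^{-1}$. We have $\|H\|=\|Y\|\le2\Delta\kappa$, and $\Sigma^+\succeq H^{-2}$ because all $\sigma_k\geq 1$. So \eqref{eq:noise} places $\tilde\Sigma-\Sigma$ between $\pm\frac\epsilon2\Sigma^+$. As $\Sigma\preceq2\Sigma^+$, it follows that $\tilde\Sigma\preceq3\Sigma^+$. It is thus enough that $\hat\Sigma_U-\tilde\Sigma_U$ lie between $\pm\frac\epsilon6\tilde\Sigma_U$.

For $n\ge r$, the singular values of an $n\times r$ standard Gaussian matrix lie within $\sqrt r+x$ of $\sqrt n$ with probability at least $1-2e^{-x^2/2}$ \cite[Theorem II.13]{davidson}. So the required bound holds for one set $U$, with that probability, once $3(\sqrt{2|U|}+x)/\sqrt n\le\epsilon/6$. There is one set in case 1, and there are at most $(N+1)^{2d}$ sets in case 2. Since $\epsilon^{-2}=1200^2\Delta^5\kappa^9\gamma^{-2}$, a union bound proves the claim. From now on assume \eqref{eq:event}.

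\emph{Step 2: the exact statistic.} Let $J_U,T_U,A_U$ be defined from $\Sigma$ in place of $\hat\Sigma$, and drop the subscript for the full set. Put $z=t+\ii\eta$. By Lemma~\ref{lem:decomp}, $J(z)=HXH$ with $X=(S^--zS^+)^{-1}$. The matrix $X$ is block diagonal over the buses, with symmetric blocks $X_k$ and
\[
\tr X_k=\frac1{\sigma_k}\Big(\frac1{\rho_k-z}+\frac1{-\rho_k-z}\Big).
\]
Now $J(z)_{vv}+J(z)_{\theta\theta}$ is the $vv$ block of $2J(z)^+=2HX^+H$, and the block of $2X^+$ at bus $k$ is $(\tr X_k)I$. Therefore
\begin{equation}\label{eq:T}
T(i,j;t)=\sum_{k\neq0}\frac{\phi(\rho_k-t)+\phi(\rho_k+t)}{\sigma_k}\,c_k(i,j),\qquad \phi(x)=\frac{\eta^2}{x^2+\eta^2}.
\end{equation}
Let $t_i=\eta\lfloor\rho_i/\eta\rfloor\in\mathcal T$. At $t=t_i$, the weight of $c_i$ in \eqref{eq:T} is at least $1/(2\kappa)$. Lemma~\ref{lem:sign} gives three conclusions.
\begin{itemize}
\item If $(ij)\notin\E$, then $T(i,j;t)\ge0$ for all $t$.
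\item Let $(ij)$ be $\gamma$-resolved at $i$. Each non-reference common neighbor $k$ has $\rho_k+t_i\ge|\rho_k-t_i|\ge\gamma/2$. Its weight is thus at most $8\eta^2/\gamma^2$, and $c_k(i,j)\le\kappa^2$. Hence
\[
T(i,j;t_i)\le-\frac1{2\kappa}+\frac{8\Delta\kappa^2\eta^2}{\gamma^2}=-\frac{5}{18\kappa}\le-2\tau .
\]
\item If $ijk$ is an isolated triangle, \eqref{eq:two} gives $T(i,j;t_i)+T(i,k;t_i)\le-1/\kappa$. So one of the two terms is at most $-2\tau$.
\end{itemize}

\emph{Step 3: localization.} Let $\mathcal B_i$ be the set of non-reference buses within two hops of $i\ne0$. Then $|\mathcal B_i|\le d$. The two rows of $J(z)=HXH$ that belong to bus $i$ are supported on $\mathcal B_i$, and so are those of $(\Sigma^+)^{-1}=H(S^+)^{-1}H$. If a row of $M^{-1}$ indexed in $U$ is supported on $U$, and $M_U$ is invertible, then restricting $M^{-1}M=I$ shows that it equals the same row of $M_U^{-1}$. Here $\Sigma_U^--z\Sigma_U^+$ is invertible because $\im z\ne0$ and $\Sigma_U^+\succ0$. Thus
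\begin{equation}\label{eq:local}
T_U(i,j;t)=T(i,j;t)\quad\text{and}\quad A_U(i,j)=A(i,j)\qquad\text{whenever }U\supseteq\mathcal B_i .
\end{equation}

\emph{Step 4: perturbation.} Let $W=(\Sigma_U^+)^{-1/2}$ and $E=\hat\Sigma_U-\Sigma_U$. Conjugation by $\Omega$ fixes $\Sigma^+$, so \eqref{eq:event} gives $\|WE^\pm W\|\le\epsilon$. The matrix $W\Sigma_U^-W$ is real symmetric, so $M=W\Sigma_U^-W-zI$ satisfies $\|M^{-1}\|\le1/\eta$. The matrix $\hat M=W(\hat\Sigma_U^--z\hat\Sigma_U^+)W$ differs from $M$ by at most $(1+|z|)\epsilon\le3\epsilon\le\eta/2$ in norm. Hence the following inverses exist and satisfy
\[
\|\hat M^{-1}-M^{-1}\|\le6\epsilon/\eta^2,\qquad \|(W\hat\Sigma_U^+W)^{-1}-I\|\le2\epsilon .
\]
For $x=(f_j,0)$ or $x=(0,f_j)$ with $j\in\mathcal V$, the Schur complement inequality and \eqref{eq:A} give
\[
\|Wx_U\|^2=x_U^T(\Sigma_U^+)^{-1}x_U\le x^T(\Sigma^+)^{-1}x=\sum_{k\ne0}\frac{|L_{kj}|^2}{\sigma_k}\le2\Delta^2\kappa^2 .
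\]
Each statistic is built from two bilinear forms in such vectors. By \eqref{eq:const},
\begin{equation}\label{eq:err}
|\hat T_U-T_U|\le24\Delta^2\kappa^2\epsilon/\eta<\tau,\qquad |\hat A_U-A_U|\le8\Delta^2\kappa^2\epsilon<\tau .
\end{equation}

\emph{Step 5: the decisions.} A statement that is true for all $U\supseteq\mathcal B_i$ is confirmed, by the choice $U_0=\mathcal B_i$. A statement that is false for all $U\supseteq\mathcal B_i$ is not confirmed, since any $U_0$ is refuted by $U=U_0\cup\mathcal B_i$. By Step 2, \eqref{eq:local} and \eqref{eq:err}, the graph $\Gs$ built by Algorithm~\ref{alg:sample} has no false edge. It contains every $\gamma$-resolved line and at least two lines of every isolated triangle.

It remains to check that the thresholded tests satisfy facts (a)--(d) of Appendix~\ref{app:main}. In case (a) we have $A(a,b)=0$, and in case (b) we have $|A(a,b)|\ge1/\kappa=8\tau$. Both are decided correctly, by \eqref{eq:local} and \eqref{eq:err}.

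In case (c) the true correlation coefficient is $0$. In case (d), \eqref{eq:B} gives $|B_{12}|\ge2/\kappa$ and $B_{11},B_{22}\le5\kappa^2$, so its modulus is $|B_{12}|/\sqrt{B_{11}B_{22}}\ge2/(5\kappa^3)$. If $x$ represents the real part of a complex linear form in $u$, then $\pm\Omega x$ represents its imaginary part, so the variance of the form is $2x^T\Sigma^+x$. By \eqref{eq:event}, the empirical Hermitian covariance of $(u_i-u_k,u_j-u_k)$ therefore lies between $1-\epsilon$ and $1+\epsilon$ times the true one. After normalizing by the true variances, each entry has error at most $\epsilon\le1/(200\kappa^3)$. So the threshold $1/(5\kappa^3)$ separates (c) from (d).

The proof in Appendix~\ref{app:main} now applies without change. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
Let $\ell=\lfloor N/5\rfloor\ge4$. Attach to the substation a path of $N-4\ell$ buses, with admittances $1+\ii$ and injection covariances $\diag(3/2,1/2)$. Let each of the first $\ell$ path buses play the role of $h$ for its own copy of the buses $1,2,3,4$ of Appendix~\ref{app:limits}. In model $0$, every copy has the admittances of $\G$ in the table. In model $r\in\{1,\dots,\ell\}$, copy $r$ has those of $\G'$ instead. These topologies are distinct.

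Give bus $a\in\{1,2,3,4\}$ of each copy the covariance $\sigma_a\diag(1+a\gamma,\,1-a\gamma)$, where
\[
(\sigma_1,\dots,\sigma_4)=(18,45,18,45)\ \text{ for type }\G,\qquad (\sigma_1,\dots,\sigma_4)=(21,42,21,42)\ \text{ for type }\G' .
\]
At $\gamma=0$ these are the covariances of Appendix~\ref{app:limits} with $\Theta=\Theta'=I$. A copy and its path bus have the coefficients $\gamma,2\gamma,3\gamma,4\gamma,1/2$, which are at least $\gamma$ apart. All degrees are at most $6$, and all $|y_{ij}|$ and $\sigma_k$ lie in $[1,62]$. So every model belongs to $\mathcal C(N,\Delta,\kappa,\gamma)$.

Let $P_r$ be the law of one voltage sample in model $r$. Multiply the sample by the matrix $Y$ of model $0$; this preserves Kullback--Leibler divergence. Under $P_0$ the result is the injection vector. Under $P_r$ it is the injection vector with $K_0^{-1}$ applied to the two pairs of copy $r$. In both laws, copy $r$ is independent of the other coordinates, and the other coordinates have the same distribution.

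Hence $\mathrm{KL}(P_r\|P_0)$ is the divergence between two zero-mean Gaussian laws on $\mathbb R^8$ that do not depend on $N$ or $r$. Their covariances are affine in $\gamma$ and positive definite for $|\gamma|\le1/10$. By Appendix~\ref{app:limits}, they are equal at $\gamma=0$. The divergence is thus a smooth non-negative function on this interval that vanishes at $0$. It is at most $C_0\gamma^2$ for an absolute constant $C_0$.

Draw $r$ uniformly from $\{1,\dots,\ell\}$. The mutual information between $r$ and the $n$ samples is at most $\max_r\mathrm{KL}(P_r^{\otimes n}\|P_0^{\otimes n})\le nC_0\gamma^2$. By Fano's inequality \cite{cover}, success probability $2/3$ requires
\[
nC_0\gamma^2\ge\tfrac23\log\ell-\log2\ge\tfrac16\log\ell .
\]
For $N\ge20$, $\log\ell$ is at least a constant multiple of $\log N$, and the theorem follows. \hfill$\square$

\end{document}
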